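\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathsf{i}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rej}{rej}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\begin{frontmatter}

\title{Sharp Gaussian mixture representations of indicator variograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Emery, Lantu\'ejoul, Mery and Maleki have characterized indicator variograms as the mixtures, indexed by a real parameter, of median indicator variograms of Gaussian random fields. This paper determines how large the mixture has to be. On a set of $n\geq 2$ points, $\lceil n(n-1)/4\rceil$ Gaussian fields always suffice, and for all sufficiently large $n$ this number cannot be lowered. If a uniform error $\varepsilon$ is tolerated, with $\varepsilon$ below an absolute constant, the worst-case number of fields is $\min\{n^2,\varepsilon^{-2}\log(2+n\varepsilon)\}$ up to absolute constant factors. On infinite sets the characterization needs a correction: on every uncountable set, some indicator variogram lies at a positive uniform distance from all the mixtures that depend measurably on a real parameter. The characterization does hold on countable sets, and for continuous variograms on separable metric spaces.
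\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Indicator Variograms and Gaussian Mixtures}

A random subset of a set of points $\X$ is described by a random field $Z$ with values in $\{0,1\}$. When $Z$ has a constant mean, its two-point structure is summarized by the \emph{indicator variogram}
\[
g(x,y)=\tfrac12\,\E\{[Z(x)-Z(y)]^2\},\qquad x,y\in\X,
\]
on which indicator kriging and several simulation methods are based \cite{CD}. Deciding which mappings arise in this way is a long-standing problem \cite{McM}.

The main theorem of Emery et al.\ \cite[Theorem 1]{ELMM} states that, on any set $\X$, the indicator variograms are exactly the mappings
\begin{equation}\label{mix}
g(x,y)=\frac1{2\pi}\int_0^{+\infty}\arccos\rho_\omega(x,y)\,F({\rm d}\omega),\qquad x,y\in\X,
\end{equation}
where $F$ is a probability distribution on $(0,+\infty)$ and each $\rho_\omega$ is a correlation function. Throughout, a \emph{mixture} is a mapping of the form (\ref{mix}) in which $\omega\mapsto\rho_\omega(x,y)$ is $F$-measurable for every pair $(x,y)$, as the integral requires. A mixture is simulated by drawing $\omega$ from $F$ and truncating at its median a Gaussian field with correlation $\rho_\omega$.

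\subsection{The Need for a Quantitative Representation}

To fit or store a model of the form (\ref{mix}), one has to know how many correlation functions it involves. The proof in \cite{ELMM} uses one correlation function, of rank one, for each realization of $Z$. On $n$ points this can mean $2^{n-1}$ of them, a number that Carath\'eodory's theorem reduces to $n(n-1)/2+1$.

A general correlation matrix has $n(n-1)/2$ free entries, as many as the variogram itself. Counting parameters thus suggests that a handful of Gaussian fields might be enough, at least if a small error is accepted. On an infinite set, the corresponding question is whether one real parameter can index all the fields that are needed.

\subsection{Aims and Scope}

This paper answers these questions, in the worst case over all indicator variograms.
\begin{itemize}
\item On $n\geq2$ points, $F$ can be chosen with at most $\lceil n(n-1)/4\rceil$ atoms. This is optimal for all sufficiently large $n$ (Theorem \ref{thm:exact}).
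\item For a uniform error $\varepsilon$ below an absolute constant, the optimal number of atoms has the order $\min\{n^2,\varepsilon^{-2}\log(2+n\varepsilon)\}$, jointly in $n$ and $\varepsilon$ (Theorem \ref{thm:approx}).
\item The mixtures exhaust the indicator variograms on $\X$ if, and only if, $\X$ is finite or countable. A separability condition on $g$ restores the representation on any set (Theorem \ref{thm:inf}).
\end{itemize}

Section \ref{sec:review} recalls earlier work and Section \ref{sec:main} states the results. Section \ref{sec:ex} describes the variograms used in the proofs. Sections \ref{sec:disc} and \ref{sec:concl} contain a discussion and conclusions. The tools taken from the literature are listed in \ref{app:back}, and the proofs are gathered in \ref{app:proofs}.

\section{Review of Known Results}\label{sec:review}

\subsection{Indicator Variograms and Sign Fields}

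A \emph{sign field} is a random field $S$ with values in $\{-1,1\}$. Multiplying $S$ by an independent fair sign centers it and leaves the products $S(x)S(y)$ unchanged. The indicator variograms are therefore the mappings
\[
g(x,y)=\tfrac12 P\{S(x)\neq S(y)\}=\tfrac14\,[1-C(x,y)],\qquad C(x,y)=\E\{S(x)S(y)\},
\]
and we call $g$ the indicator variogram associated with $S$. On $n$ points, the matrices $C$ form the \emph{cut polytope}
\[
\mathcal C_n={\rm conv}\{ss^\top: s\in\{-1,1\}^n\},
\]
whose dimension is $D=n(n-1)/2$ \cite{DL,HM}. Its valid inequalities are the corner-positive inequalities of McMillan \cite{McM}, which Emery and Lantu\'ejoul \cite{EL} have extended to other sets of values.

\subsection{Median Indicator Variograms}

\begin{proposition}[see McMillan \cite{McM}]\label{prop:arcsin}
If $Y$ is a standard Gaussian field with correlation function $\rho$, then $S=\sign Y$ has $C=\frac2\pi\arcsin\rho$ and $g=\frac1{2\pi}\arccos\rho$.
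\end{proposition}

It follows, by averaging the finite-dimensional distributions of these sign fields over $F$, that every mixture is an indicator variogram. This half of \cite[Theorem 1]{ELMM} holds on any set.

Let $\mathcal G_n\subset\mathcal C_n$ be the set of matrices $\frac2\pi\arcsin\rho$, with $\rho$ a correlation matrix of order $n$. Its convex hull is $\mathcal C_n$. One has $\mathcal G_n=\mathcal C_n$ only for $n\leq3$, and Hansen \cite{Han} has recently found the asymptotic fraction of the volume of $\mathcal C_n$ occupied by $\mathcal G_n$, which tends to zero. It is also known that stationary Gaussian fields do not generate all the stationary indicator variograms \cite{MC}. We know of no earlier study of the number of components in (\ref{mix}).

\section{Main Results}\label{sec:main}

\begin{definition}
A \emph{mixture with $K$ components} is a mapping $\frac1{2\pi}\sum_{k=1}^Kw_k\arccos\rho_k$, where the $\rho_k$ are correlation functions and the $w_k$ are nonnegative weights with unit sum. For $n\geq2$ and $\varepsilon\geq0$, $K(n,\varepsilon)$ is the least $K$ such that every indicator variogram on $n$ points is within uniform distance $\varepsilon$ of a mixture with $K$ components.
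\end{definition}

\subsection{Exact Representation on Finite Sets}

\begin{theorem}\label{thm:exact}
Let $\X$ have $n\geq2$ points. A mapping on $\X\times\X$ is an indicator variogram if, and only if, it is a mixture with $\lceil n(n-1)/4\rceil$ components. Moreover, for all sufficiently large $n$,
\[
K(n,0)=\left\lceil\frac{n(n-1)}4\right\rceil .
\]
\end{theorem}

\begin{remark}\label{rem:thr}
The lower bound still holds if each standard Gaussian field may be truncated at its own threshold, even one that varies from point to point. The equality does not hold for every $n$, since $K(3,0)=1$.
\end{remark}

\subsection{Approximate Representation on Finite Sets}

\begin{theorem}\label{thm:approx}
There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for all $n\geq2$ and $0<\varepsilon\leq\varepsilon_0$,
\[
c_1\min\left\{n^2,\frac{\log(2+n\varepsilon)}{\varepsilon^2}\right\}\leq K(n,\varepsilon)\leq c_2\min\left\{n^2,\frac{\log(2+n\varepsilon)}{\varepsilon^2}\right\}.
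\]
\end{theorem}

In particular, the number of components remains quadratic for errors up to the order of $1/n$, and it grows like $\log n$ for a fixed error $\varepsilon\leq\varepsilon_0$.

\subsection{Representation on Infinite Sets}

\begin{theorem}\label{thm:inf}
Let $\X$ be an infinite set.
\begin{enumerate}
\item Let $g$ be an indicator variogram. If $\X$ has a countable subset $\X_0$ such that $\inf_{y\in\X_0}g(x,y)=0$ for every $x\in\X$, then $g$ is a mixture.
\item If $\X$ is countable, some indicator variogram is at uniform distance at least $\varepsilon_0$ from every mixture in which $F$ is purely atomic.
\item If $\X$ is uncountable, some indicator variogram is at uniform distance at least $1/3588$ from every mixture.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:exact} and statements 1 and 3 give the following consequence.

\begin{corollary}
All the indicator variograms on $\X$ have the representation (\ref{mix}) if, and only if, $\X$ is finite or countable. All the continuous indicator variograms on a separable metric space have this representation.
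\end{corollary}

\section{Examples of Indicator Variograms}\label{sec:ex}

\subsection{A Variogram with One Component}

\begin{example}[Two realizations]\label{ex:two}
Let $s,t\in\{-1,1\}^n$ and $w\in[0,1]$. Take standard jointly Gaussian variables $U,V$ with correlation $\cos(\pi(1-w))$. Put $Y_i=s_iU$ if $s_i=t_i$, and $Y_i=s_iV$ otherwise. Then $\sign Y=\pm s$ with probability $w$, and $\sign Y=\pm t$ on the complementary event. Hence $w\,ss^\top+(1-w)\,tt^\top\in\mathcal G_n$.
\end{example}

\subsection{Variograms That Need Many Components}

The \emph{majority} of three signs $s_0,s_1,s_2$ is the sign
\begin{equation}\label{maj}
t=\tfrac12(s_0+s_1+s_2-s_0s_1s_2).
\end{equation}
Including both the product and the majority in a sign field turns a product relation into a linear one, which the variogram can detect. In the next two examples, any spare point of $\X$ carries the constant sign $1$.

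\begin{example}[Two families of characters]\label{ex:walsh}
Let $H=\mathbb F_2^r$, $m=2^r$ and $\Gamma=H\times H$. On either group, write $\chi_z(x)=(-1)^{z\cdot x}$ for the characters. Let $z=(z',z'')$ be a random element of $\Gamma$ with distribution $p$, and let $\mathcal L$ be a list of pairs of elements of $H$.

Take two copies $a',a''$ of each $a\in H$, with $0'$ and $0''$ identified to a single point $o$. Put $S(a')=\chi_{z'}(a)$ and $S(a'')=\chi_{z''}(a)$. For each $(a,b)\in\mathcal L$, add a point carrying the majority of $S(o),S(a'),S(b')$, and another for $S(o),S(a''),S(b'')$. This uses at most $2m+2|\mathcal L|$ points, and
\[
C(a',b'')=\widehat p(a,b),\qquad\text{where }\ \widehat p(x)=\sum_{z\in\Gamma}p(z)\chi_z(x).
\]
Suitable choices of $p$ and $\mathcal L$ give the lower bound in Theorem \ref{thm:approx}.
\end{example}

\begin{example}[A variogram that is not a mixture]\label{ex:unc}
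Let $I$ have cardinality $\aleph_1$, and let $(\zeta_i)_{i\in I}$ be independent fair signs. Take a point $o$ carrying the sign $1$, and a point $i$ carrying $\zeta_i$ for each $i\in I$. For each pair $\{i,l\}\subset I$, add a point $il$ carrying $\zeta_i\zeta_l$ and a point carrying the majority of $1,\zeta_i,\zeta_l$. These $\aleph_1$ points fit in any uncountable set. The associated variogram is the one in statement 3 of Theorem \ref{thm:inf}.
\end{example}

\section{Discussion}\label{sec:disc}

\subsection{The Rigidity of Gaussian Signs}

The lower bounds have a common cause: the signs of a Gaussian vector cannot vary much while respecting strong algebraic constraints. For Theorem \ref{thm:exact}, we use a face of $\mathcal C_n$ in which a Gaussian component can only involve two vertices. For Theorems \ref{thm:approx} and \ref{thm:inf}, we show that four Gaussian signs can nearly always have a positive product only if each variable is nearly proportional to one of the others (Lemma \ref{lem:iso}).

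In the worst case, general correlation functions thus save only a factor of about two over those of rank one in an exact representation, and at most a constant factor in an approximate one.

\subsection{The Role of Separability}

The proof in \cite{ELMM} correctly writes an indicator variogram as an average of Gaussian median indicator variograms over the underlying probability space. It then replaces that space by an interval, on the ground that the field has a separable version. This replacement is not possible in general, and Theorem \ref{thm:inf} shows that no other argument can lead to (\ref{mix}) on an uncountable set. One must either allow an arbitrary probability space or restrict $g$. Continuous models on Euclidean spaces and spheres are unaffected.

\subsection{Origin of the Methods}

The upper bound in Theorem \ref{thm:exact} improves by at most one component on what Carath\'eodory's theorem and Example \ref{ex:two} give directly. The argument that saves this last component is in the spirit of the topological refinements of Carath\'eodory's theorem discussed in \cite{BK}. The idea of obtaining a lower bound from a large face with few compatible cuts goes back to Ball \cite{Ball}. The Fourier estimates for our face follow the analysis of random number partitioning by Borgs, Chayes and Pittel \cite{BCP}.

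The upper bound in Theorem \ref{thm:approx} is the standard halving method \cite{MWW} combined with Spencer's theorem \cite{Sp}, so the new part is the lower bound. It uses the linearity test \cite{BLR,BCHKS}, thinned at random as in \cite{GS}, together with Riesz products and Maurey's sampling method \cite{Pis}. Its final counting step is modeled on the lower bounds for Euclidean dimension reduction in \cite{LN,AK}.

\section{Conclusions}\label{sec:concl}

The number of Gaussian fields needed to represent all indicator variograms on $n$ points has been found exactly for large $n$, and up to constant factors for every $n$ and every sufficiently small error. The sets on which the representation (\ref{mix}) always holds have also been identified.

The constants in Theorem \ref{thm:approx} have not been optimized, and the value of $n$ from which equality holds in Theorem \ref{thm:exact} has not been computed. Particular classes of variograms, such as the isotropic ones, may need fewer components.

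\appendix

\section{Background}\label{app:back}

The following results are used without proof.
\begin{itemize}
\item \textit{Carath\'eodory's theorem.} Every point of a polytope of dimension $d$ is a convex combination of at most $d+1$ vertices.
\item \textit{Hoeffding's inequality} \cite{Hoe}. The average of $k$ independent variables with values in an interval of length $\ell$ exceeds its mean by $t$ or more with probability at most $\exp(-2kt^2/\ell^2)$. The same holds for deviations below the mean.
\item \textit{Spencer's theorem} \cite{Sp}. Given $d\geq N$ subsets of a set of $N$ elements, one can assign signs to the elements so that the sum over each subset is $O(\sqrt{N\log(2d/N)})$ in absolute value, with an absolute implied constant.
\end{itemize}
Logarithms are natural, $\ii$ is the imaginary unit, and $\avg$ denotes an average over a finite set.

\section{Proofs}\label{app:proofs}

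\subsection{Exact Representation}

\begin{lemma}\label{lem:top}
Let $\mathcal P\subset\R^D$ be a polytope of dimension $D\geq3$. Let $G\subset\mathcal P$ be simply connected and contain every segment joining two vertices. Then every point of $\mathcal P$ is a convex combination of one point of $G$ and at most $D-2$ vertices.
\end{lemma}

\begin{proof}
Suppose that some point has no such representation, and take it as the origin. Then $0\notin G$. Since two vertices can be merged into a point of $G$, the origin is not a convex combination of $D$ vertices. It is therefore interior to $\mathcal P$, and $0=\sum_{i=0}^D\lambda_iv_i$ for some vertices $v_i$ and some $\lambda_i>0$.

For $y\in G$, let $a(y)$ be the point at which the half-line from $0$ through $-y$ meets the boundary $\partial\mathcal P$. The map $a$ is continuous, and $0$ lies between $y$ and $a(y)$. By Carath\'eodory's theorem, $a$ takes its values in the set $U$ obtained by deleting from $\partial\mathcal P$ the faces of dimension at most $D-3$. Likewise, each $a(v_i)$ is in the relative interior of a facet.

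These facets are not all the same. Otherwise, the linear form equal to $1$ on the common facet would be negative at every $v_i$, contradicting $\sum\lambda_iv_i=0$. Hence some path $a([v_i,v_j])$ meets a face $R$ of dimension $D-2$. Fix $R$, and say that a segment $[v_i,v_j]$ \emph{crosses} if its image meets $R$. Let $h$ be a nonzero linear form that vanishes on $R$.

The form $h$ cannot vanish on the whole of a crossing segment. If it did, the part of the segment mapped into $R$ would be closed, and also open, because the cone over the relative interior of $R$ is open in $\{h=0\}$. The endpoints would then be mapped into $R$, which is excluded. So a crossing segment has a single crossing point, which is interior to it, and $h(v_i)h(v_j)<0$.

We claim that every triangle $v_iv_jv_k$ has an even number of crossing sides. Let $\Sigma$ be the union of the facets that do not contain $R$. The set $R\cap\Sigma$ is disjoint from $U$, so
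\[
\varphi(u)=\frac{\dist(u,\Sigma)}{\dist(u,\Sigma)+\dist(u,R)}
\]
is continuous on $U$. Put $\psi=e^{\ii\pi\varphi}$ where $h\geq0$, and $\psi=e^{-\ii\pi\varphi}$ where $h\leq0$. A point of $U$ at which $h=0$ belongs to $R$ or to $\Sigma$, so $\psi$ is well defined and continuous. It equals $-1$ exactly on $R\cap U$. Along a crossing segment, $\psi\circ a$ passes through $-1$ once, from one half-plane to the other. The winding number of $\psi\circ a$ around the triangle thus has the parity of the number of crossing sides. This winding number is zero because $G$ is simply connected, which proves the claim.

Let $J$ be the set of indices $j$ for which $[v_0,v_j]$ crosses, and let $I$ be its complement. By the claim, the crossing segments are exactly those joining $I$ to $J$. In particular, both sets are nonempty, and we may assume that $h(v_i)>0>h(v_j)$ for $i\in I$ and $j\in J$. The vector $p_{ij}=h(v_i)v_j-h(v_j)v_i$ is a positive multiple of the crossing point. Hence $f(p_{ij})<0$, where $f$ is a linear form equal to $1$ on $R$.

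Finally, put $\alpha=\sum_I\lambda_ih(v_i)=-\sum_J\lambda_jh(v_j)$. Then
\[
\sum_{i\in I}\sum_{j\in J}\lambda_i\lambda_j\,p_{ij}=\alpha\sum_{i=0}^D\lambda_iv_i=0,
\]
and applying $f$ gives a contradiction.
\end{proof}

Call a triple $(s,t,u)$ of pairwise non-proportional sign vectors \emph{aligned} if the pairs $(s_it_i,s_iu_i)$, $1\leq i\leq n$, take at most three of their four possible values. This property is unchanged when any of the three vectors is replaced by its opposite.

\begin{lemma}\label{lem:line}
Let $Y$ be a Gaussian vector with unit variances and arbitrary mean. If $\sign Y$ takes three pairwise non-proportional values with positive probability, then its support contains an aligned triple.
\end{lemma}

\begin{proof}
Write $Y$ as an affine function of a standard Gaussian vector, and group the indices $i$ according to the hyperplane $\{Y_i=0\}$. With at most two groups, $\sign Y$ takes at most two values up to sign. So there are at least three groups. Choose a line that meets the distinct hyperplanes at distinct points. Three consecutive intervals of this line lie in open cells, each of positive probability. Let $t,s,u$ be their sign vectors, in this order. Then $t$ differs from $s$ on one group, $u$ differs from $s$ on another, and all three agree on a third. They are pairwise non-proportional, and $(s_it_i,s_iu_i)$ is never $(-1,-1)$.
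\end{proof}

\begin{lemma}\label{lem:face}
For all sufficiently large $n$, there is $b\in\mathbb Z^n$ with odd sum such that $\mathcal S=\{s\in\{-1,1\}^n:b\cdot s=1\}$ contains no aligned triple, and the matrices $ss^\top$, $s\in\mathcal S$, span a linear space of dimension at least $D$.
\end{lemma}

\begin{proof}
Let $M$ be the least even integer above $1.9^n$. Take $b_1,\ldots,b_n$ independent and uniform on $\{1,\ldots,M\}$. Their sum is odd with probability $1/2$. With probability tending to one, $\sigma^2:=\sum b_j^2\geq nM^2/4$. On this event, the numbers $v_j=b_j/\sigma$ are at most $2/\sqrt n$.

\textit{Step 1: aligned triples.} Three pairwise non-proportional sign vectors are linearly independent. Indeed, a linear relation would place all the pairs $(s_it_i,s_iu_i)$ on a line, hence at two points differing in both coordinates, and this forces $t=\pm u$. A given aligned triple therefore lies in $\mathcal S$ with probability at most $M^{-3}$. There are at most $4\cdot6^n$ aligned triples, and $1.9^3>6$. With probability tending to one, $\mathcal S$ contains none of them.

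\textit{Step 2: moments of $\mathcal S$.} For $T\subset\{1,\ldots,n\}$, write $s_T=\prod_{j\in T}s_j$, and similarly for other vectors. Let $|T|\leq4$. If the sum of $b$ is odd, then $b\cdot s-1$ is even, so
\begin{equation}\label{fourier}
\frac{\pi}{2^n}\sum_{s\in\mathcal S}s_T=\int_{-\pi/2}^{\pi/2}e^{-\ii\theta}\,\ii^{|T|}\prod_{j\in T}\sin(b_j\theta)\prod_{j\notin T}\cos(b_j\theta)\,{\rm d}\theta .
\end{equation}
For any $b$, let $J_T$ be the part of this integral over $|\theta|\geq2/M$. By independence,
\[
\E|J_T|^2\leq\iint|\E\{\cos(b_1\theta)\cos(b_1\theta')\}|^{n-4}\,{\rm d}\theta\,{\rm d}\theta',
\]
where both variables run over this range. Put $\alpha=M(|\theta|+|\theta'|)\geq4$ and $\beta=M\bigl||\theta|-|\theta'|\bigr|$. Since $|\E\cos(b_1t)|\leq\pi/(M|t|)$ for $|t|\leq\pi$, the expectation under the integral is at most $\frac12[\pi/\alpha+\min(1,\pi/\beta)]$ in absolute value. This bound is at most:
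\begin{itemize}
\item $0.9$ where $\alpha\leq100$, a region of area $O(M^{-2})$;
\item $0.52$ where $\alpha>100\geq\beta$, a region of area $O(M^{-1})$;
\item $0.04$ elsewhere.
\end{itemize}
Thus $M^2\,\E|J_T|^2=O(0.9^n+0.52^nM+0.04^nM^2)=O(0.988^n)$. By Markov's inequality, with probability tending to one, $|J_T|\leq n^{-3}/M$ for all $|T|\leq4$. Fix $b$ with odd sum that has all the properties obtained so far. Then $\sigma|J_T|\leq n^{-5/2}$.

In the remaining part of (\ref{fourier}), put $\theta=t/\sigma$. The range $|t|\leq2\sigma/M$ contains $[-\sqrt n,\sqrt n]$, and $|v_jt|\leq2$ on it. One has $|\cos x|\leq e^{-x^2/5}$ for $|x|\leq2$. For $n\geq32$, the integrand divided by $v_T$ is therefore bounded by $|t|^{|T|}e^{-t^2/10}$. It tends to $(\ii t)^{|T|}e^{-t^2/2}$ for each $t$, uniformly in $T$. By dominated convergence, $\sigma$ times (\ref{fourier}) equals
\[
v_T\bigl[\sqrt{2\pi}\,\E\{(\ii\xi)^{|T|}\}+o(1)\bigr]+O(n^{-5/2}),
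\]
where $\xi$ is a standard Gaussian variable. The case $T=\emptyset$ shows that $\mathcal S$ is nonempty. Dividing by it and putting $z_j=\ii\xi v_j$, we obtain
\begin{equation}\label{moments}
\avg_{s\in\mathcal S}s_T=\E\,z_T+o(n^{-|T|/2}),\qquad\text{uniformly for }|T|\leq4 .
\end{equation}

\textit{Step 3: the span.} Let $\mathcal W$ be the space of polynomials $q(s)=\sum_{|A|\leq2}q_As_A$ such that
\[
\sum_jq_{\{j\}}v_j=0\qquad\text{and}\qquad\sum_{l\neq j}q_{\{j,l\}}v_l=0\quad\text{for every }j .
\]
Its dimension is at least $(1+n+D)-(n+1)=D$. For $q\in\mathcal W$, insert (\ref{moments}) in
\[
\avg_{s\in\mathcal S}q(s)^2=\sum_{A,B}q_Aq_B\avg_{s\in\mathcal S}s_{A\triangle B}.
\]
The matrix with entries $n^{-|A\triangle B|/2}$ has operator norm at most $10$. This follows from Schur's test, because
\[
\sum_{|B|\leq2}n^{-|A\triangle B|/2}\,n^{-|B|/2}=n^{-|A|/2}\sum_{|B|\leq2}n^{-|B\setminus A|}\leq10\,n^{-|A|/2}.
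\]
The error terms therefore contribute $o(1)\sum q_A^2$. For the main terms, use the identity
\[
\sum_{A,B}q_Aq_B\,z_{A\triangle B}=\sum_A[\partial_Aq(z)]^2\prod_{j\in A}(1-z_j^2),
\]
where $\partial_A$ is the derivative in the variables indexed by $A$. This identity is immediate for multilinear polynomials in one variable, and extends to $n$ variables by tensor products. The constraints defining $\mathcal W$ give $\partial_Aq(z)=q_A$ for every $A$, and $1-z_j^2=1+\xi^2v_j^2\geq1$. Hence
\[
\avg_{s\in\mathcal S}q(s)^2\geq(1-o(1))\sum_Aq_A^2 .
\]
For large $n$, the restriction to $\mathcal S$ is thus injective on $\mathcal W$. On $\mathcal S$ one has $s_j=s_j\,(b\cdot s)$, so all these restrictions are linear combinations of the entries of $ss^\top$. These entries, viewed as functions on $\mathcal S$, span a space of dimension at least $D$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact} and Remark \ref{rem:thr}]
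\textit{Upper bound.} For $n=2$, use Example \ref{ex:two}. Let $n\geq3$. The set $\mathcal G_n$ is homeomorphic to the convex set of correlation matrices, and it contains the segments between vertices by Example \ref{ex:two}. By Lemma \ref{lem:top}, any $C\in\mathcal C_n$ is a convex combination of one point of $\mathcal G_n$ and at most $D-2$ vertices. Grouping these vertices in pairs leaves at most $1+\lceil(D-2)/2\rceil=\lceil D/2\rceil$ components. The converse follows from Proposition \ref{prop:arcsin}.

\textit{Lower bound.} Take $b$ and $\mathcal S$ from Lemma \ref{lem:face}. The convex hull of the matrices $ss^\top$, $s\in\mathcal S$, has dimension at least $D-1$. It therefore contains a matrix $C$ that is not a convex combination of fewer than $D$ of these matrices.

Let $S$ be any sign vector with $\E\{SS^\top\}=C$. Then $\E\{(b\cdot S)^2\}=1$ while $b\cdot S$ is odd, so $S\in\mathcal S\cup(-\mathcal S)$ almost surely. Suppose that $S$ is a mixture of $K$ truncated Gaussian vectors, with arbitrary thresholds. By Lemma \ref{lem:line}, each component of positive weight takes at most two values up to sign. Hence $2K\geq D$.
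\end{proof}

\subsection{Two Rigidity Lemmas}

\begin{lemma}\label{lem:par}
Let a sign field carry $s_0$, $s_1$, $s_2$, their product and their majority at points $x_0,\ldots,x_4$, not necessarily distinct. Let $\widetilde S$ be a sign field whose indicator variogram is within uniform distance $\varepsilon$ of that of the first field. Then
\[
P\{\widetilde S(x_0)\widetilde S(x_1)\widetilde S(x_2)\widetilde S(x_3)=-1\}\leq28\varepsilon .
\]
\end{lemma}

\begin{proof}
Consider $Q(S)=[S(x_0)+S(x_1)+S(x_2)-S(x_3)-2S(x_4)]^2$. It vanishes for the first field, by (\ref{maj}). The absolute values of its off-diagonal coefficients add up to $28$, and the two mappings $C$ differ by at most $4\varepsilon$. Hence $\E\,Q(\widetilde S)\leq112\varepsilon$. When the four signs have a negative product, the first four terms in the bracket add up to $0$ or $\pm4$, so that $Q\geq4$.
\end{proof}

For a standard Gaussian field $Y$ with correlation function $\rho$ and $S=\sign Y$, put
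\[
\Phi(x,y)=\E\{S(x)S(y)\},\qquad d(x,y)=1-|\Phi(x,y)|=\min_{\pm}\E|S(x)\pm S(y)| .
\]
The last expression shows that $d$ satisfies the triangle inequality. Also, $d=\frac2\pi\arccos|\rho|\leq\sqrt{1-\rho^2}$.

\begin{lemma}\label{lem:iso}
For any points $x_0,x_1,x_2,x_3$,
\[
\min_{1\leq j\leq3}d(x_0,x_j)\leq30\,P\{S(x_0)S(x_1)S(x_2)S(x_3)=-1\}.
\]
\end{lemma}

\begin{proof}
Let $\delta\in(0,1]$ be the minimum, the case $\delta=0$ being trivial. Write $Y(x_j)=\rho(x_0,x_j)Y(x_0)+W_j$, where $(W_1,W_2,W_3)$ is independent of $Y(x_0)$. Each $W_j$ has standard deviation at least $\delta$, so $P\{|W_j|\leq\delta/5\}\leq0.16$. Moreover, $P\{|Y(x_0)|<\delta/5\}\geq0.15\,\delta$. The event
\[
|Y(x_0)|<\delta/5<\min_j|W_j|
\]
thus has probability at least $0.075\,\delta$. Conditionally on it, $S(x_j)=\sign W_j$ for $j\geq1$, and $S(x_0)$ is an independent fair sign. The product is therefore negative with probability at least $0.0375\,\delta\geq\delta/30$.
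\end{proof}

\subsection{Approximate Representation}

We use the notation of Example \ref{ex:walsh}. For maps from $H$ to $\{-1,1\}$, $\dist$ is the fraction of points at which they differ, and $\Delta(u)$ is the distance from $u$ to the nearest character. A pair $(a,b)$ \emph{rejects} $u$ if $u(a)u(b)u(a+b)=-1$. Let $\rej(u)$ and $\rej_{\mathcal L}(u)$ be the fractions of rejecting pairs in $H\times H$ and in $\mathcal L$. It is classical \cite{BLR,BCHKS} that
\begin{equation}\label{blr}
\Delta(u)\leq\rej(u)\leq3\Delta(u).
\end{equation}
The right inequality is a union bound. For the left one, put $\widehat u(z)=\avg u\chi_z$. Then $1-2\rej(u)=\sum_z\widehat u(z)^3\leq\max_z\widehat u(z)=1-2\Delta(u)$.

\begin{lemma}\label{lem:list}
There is a list $\mathcal L$ of $2^{12}m$ pairs such that $\rej(u)\leq192\,\rej_{\mathcal L}(u)$ for every $u$.
\end{lemma}

\begin{proof}
For each $a\in H$, include $\ell=2^{12}$ pairs $(a,b)$, all the $b$ being independent and uniform. By (\ref{blr}), it is enough to obtain $\rej_{\mathcal L}\geq\Delta/64$. Both sides are invariant under multiplication by a character, so we need only consider maps $u$ whose nearest character is $1$. Let $E=\{u=-1\}$, $j=|E|\geq1$ and $\delta=j/m=\Delta(u)$.

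Let $\delta\leq1/32$. A pair with $a\in E$ fails to reject with probability at most $2\delta$. So at least half of these $\ell j$ pairs fail to reject with probability at most $2^{\ell j}(2\delta)^{\ell j/2}=(8\delta)^{\ell j/2}$. There are at most $(e/\delta)^j$ sets of size $j$, and $(e/\delta)(8\delta)^{\ell/2}<1/10$. Except with probability $1/9$, one has $\rej_{\mathcal L}(u)\geq\delta/2$ for all these maps.

Let $\delta>1/32$. The mean of $\rej_{\mathcal L}(u)$ is $\rej(u)>1/32$. By Hoeffding's inequality, $\rej_{\mathcal L}(u)<1/64$ has probability at most $e^{-2m}$. There are at most $2^m$ maps, and $2^me^{-2m}+1/9<1$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $S$ be the sign of a standard Gaussian field on $H$, and put $u(a)=S(0)S(a)$. There is a random character $\chi$, which is a function of $S$ and takes at most $16$ values, such that $\E\dist(u,\chi)\leq121\,\E\rej(u)$.
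\end{lemma}

\begin{proof}
Let $V(a,b)$ be the probability that $(a,b)$ rejects $u$, and put $r(a)=60\avg_bV(a,b)$. By Lemma \ref{lem:iso} and Markov's inequality, for at least half of the elements $b$,
\[
\min\{d(a,0),\,d(a,b),\,d(a,a+b)\}\leq r(a).
\]
Thus either $d(a,0)\leq r(a)$, or the closed ball of center $a$ and radius $r(a)$ contains at least $m/4$ elements of $H$.

Go through the balls of the second kind by increasing radius, and keep each one that is disjoint from those already kept. At most four are kept. Each of the others meets a kept ball of no greater radius. Consequently, every $a$ satisfies $d(a,c(a))\leq2r(a)$, where $c(a)$ is either $0$ or the center of a kept ball.

Choose nonrandom signs $\sigma(a)$ such that $P\{S(a)\neq\sigma(a)S(c(a))\}=d(a,c(a))/2$. The random map $\widetilde u(a)=\sigma(a)S(0)S(c(a))$ takes at most $16$ values, and
\[
\E\dist(u,\widetilde u)\leq\avg_ar(a)=60\,\E\rej(u).
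\]
Let $\chi$ be a character nearest to $\widetilde u$, ties being broken by a fixed rule. Then $\dist(u,\chi)\leq2\dist(u,\widetilde u)+\Delta(u)$, and (\ref{blr}) concludes the proof.
\end{proof}

From now on, put
\[
c_0=121\cdot192\cdot28,\qquad\eta=129\,c_0\,\varepsilon,\qquad\tau=16\eta,
\]
and let $\varepsilon_0$ be the value of $\varepsilon$ for which $\tau=1$. We use Example \ref{ex:walsh} in two settings, each with a family $\mathcal R$ of subsets of $\Gamma$.
\begin{enumerate}
\item[(I)] $n\geq4m^2$. Here $\mathcal L=H\times H$ and $\mathcal R=\{\Gamma\}$.
\item[(II)] $n\geq2^{14}m$ and $m\leq\tau^{-2}$. Here $\mathcal L$ is the list of Lemma \ref{lem:list}, and $\mathcal R$ consists of the products $H'\times H''$ in which each factor omits at most $m/32$ elements of $H$.
\end{enumerate}
In both settings the example fits in $n$ points, $|\mathcal R|\leq\exp(2/\tau^2)$, and each $R\in\mathcal R$ contains at least $15/16$ of $\Gamma$.

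\begin{lemma}\label{lem:sparse}
In either setting, for every distribution $p$ on $\Gamma$, there are $R\in\mathcal R$ and a distribution $q$ on $\Gamma$ with at most $256\,K(n,\varepsilon)$ atoms such that $|\widehat p-\widehat q|\leq\eta$ on $R$.
\end{lemma}

\begin{proof}
Approximate the variogram of Example \ref{ex:walsh} within $\varepsilon$ by a mixture with $K(n,\varepsilon)$ components, and let $\widetilde S$ be the corresponding sign field. Put $u'(a)=\widetilde S(o)\widetilde S(a')$ and $u''(a)=\widetilde S(o)\widetilde S(a'')$.

By Lemma \ref{lem:par}, each pair of $\mathcal L$ rejects $u'$ with probability at most $28\varepsilon$. In both settings it follows that $\E\rej(u')\leq192\cdot28\,\varepsilon$, and the same holds for $u''$. Apply Lemma \ref{lem:round} to each component and to each copy of $H$. This gives a random pair $(z',z'')$, whose distribution $q$ has at most $256\,K(n,\varepsilon)$ atoms, such that
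\[
e'(a)=P\{u'(a)\neq\chi_{z'}(a)\},\qquad e''(a)=P\{u''(a)\neq\chi_{z''}(a)\}
\]
both have an average over $a$ of at most $c_0\varepsilon$.

In setting (II), $e'\leq32c_0\varepsilon$ outside a set of at most $m/32$ elements, by Markov's inequality. In setting (I), this bound holds everywhere. Indeed, if $u'$ disagrees with $\chi_{z'}$ at $a$, then for every $b$ it either disagrees at $b$, or disagrees at $a+b$, or is rejected by $(a,b)$. Averaging over $b$ gives $e'(a)\leq2c_0\varepsilon+28\varepsilon$. The same statements hold for $e''$.

Since $\widetilde S(a')\widetilde S(b'')=u'(a)u''(b)$, one has
\[
|\widehat p(a,b)-\widehat q(a,b)|\leq4\varepsilon+2e'(a)+2e''(b),
\]
which is at most $\eta$ on some $R\in\mathcal R$.
\end{proof}

\begin{lemma}\label{lem:count}
There are absolute constants $\lambda_0\geq1$ and $\beta_0>0$ with the following property. In either setting, if $0<\tau\leq1$ and $\lambda:=\log(m^2\tau^2)\geq\lambda_0$, then $256\,K(n,\varepsilon)\geq\beta_0\lambda/\tau^2$.
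\end{lemma}

\begin{proof}
The constant $\lambda_0$ is taken large enough for each of the finitely many estimates below, all of which are uniform in $\tau\leq1$. Put $L=256\,K(n,\varepsilon)$ and $\beta=L\tau^2/\lambda$. We may assume that $\beta\leq1$, so that $L\leq e^\lambda/\tau^2=m^2$.

\textit{Step 1: a random target.} Let $k=\lfloor\lambda/(2\tau^2)\rfloor\geq\lambda/(4\tau^2)$. Take $x_1,\ldots,x_k$ independent and uniform in $\Gamma$. For $z\in\Gamma\setminus\{0\}$, form the Riesz product
\[
w(z)=\prod_{i=1}^k[1+\tau\chi_z(x_i)]\geq0 .
\]
The vectors $(\chi_z(x_i))_{i\leq k}$, $z\neq0$, are uniform on $\{-1,1\}^k$ and pairwise independent. Also, $\E\,w(z)^2=(1+\tau^2)^k\leq e^{\lambda/2}$. The averages
\[
W=\avg_{z\neq0}w(z),\qquad W_i=\avg_{z\neq0}w(z)\chi_z(x_i)
\]
thus have means $1$ and $\tau$, and variances at most $e^{\lambda/2}/(m^2-1)\leq2\tau^2e^{-\lambda/2}$. With probability at least $1/2$, all of the following hold:
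\begin{enumerate}
\item[(a)] $2/3\leq W\leq4/3$;
\item[(b)] $W_i\geq2\tau/3$ for all but at most $k/16$ indices $i$;
\item[(c)] $\avg_{z\neq0}w(z)^2\leq8e^{\lambda/2}$;
\item[(d)] every $R\in\mathcal R$ contains $x_i$ for at least $3k/4$ indices $i$.
\end{enumerate}
Indeed, by the inequalities of Chebyshev and Markov, (a) and (b) fail with probability $O(e^{-\lambda/2})$, and (c) fails with probability at most $1/8$. By Hoeffding's inequality, (d) fails with probability at most $\exp(2/\tau^2-9k/128)$.

Consider a sample satisfying (a) to (d). Let $p$ be proportional to $w$, with $p(0)=0$. Then $\widehat p(x_i)=W_i/W\geq\tau/2$ for the indices in (b). By Parseval's identity,
\begin{equation}\label{pars}
\sum_{x\in\Gamma}\widehat p(x)^2=m^2\sum_zp(z)^2\leq36\,e^{\lambda/2}.
\end{equation}

\textit{Step 2: a short description.} Take $q$ and $R$ from Lemma \ref{lem:sparse}. Draw $L'=\lceil2\lambda/\eta^2\rceil$ independent points from $q$, and let $f$ be the Fourier transform of their empirical distribution. By Hoeffding's inequality, $|f(x)-\widehat q(x)|>\eta$ has probability at most $2e^{-\lambda}$ for each $x$. By Markov's inequality, applied twice, there is an outcome in which this happens at no more than $6e^{-\lambda}m^2$ points of $\Gamma$, and at $x_i$ for no more than $6e^{-\lambda}k\leq k/16$ indices.

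At the other points of $R$, one has $|f-\widehat p|\leq2\eta=\tau/8$. The set
\[
B(f,R)=\{x\in R:f(x)\geq\tau/4\}
\]
therefore contains $x_i$ for at least $3k/4-k/16-k/16\geq k/2$ indices. By (\ref{pars}), its size is at most
\[
\frac{64}{\tau^2}\cdot36\,e^{\lambda/2}+6e^{-\lambda}m^2=(2304\,e^{-\lambda/2}+6e^{-\lambda})\,m^2\leq e^{-\lambda/4}m^2 .
\]

\textit{Step 3: counting.} The function $f$ belongs to a nonrandom family $\mathcal F$, namely the transforms of the distributions with at most $L$ atoms whose masses are multiples of $1/L'$. One has
\[
|\mathcal F|\leq\binom{m^2}{L}\binom{L'+L}{L},\qquad\frac{m^2}L\leq\frac{e^\lambda}\beta,\qquad\frac{L'}L\leq\frac{513}\beta .
\]
Using $\binom NL\leq(eN/L)^L$, we obtain
\[
\log|\mathcal F|\leq\frac{\lambda^2}{\tau^2}\,\beta\left[3+\log\frac{514}{\beta^2}\right].
\]
Choose $\beta_0\in(0,1)$ so that the right side is at most $\lambda^2/(256\tau^2)$ whenever $\beta\leq\beta_0$, and suppose that $\beta\leq\beta_0$.

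A fixed set of at most $e^{-\lambda/4}m^2$ points contains $x_i$ for at least half of the indices with probability at most $2^ke^{-\lambda k/8}\leq e^{-\lambda k/16}$. By Steps 1 and 2, with probability at least $1/2$ this occurs for one of the sets $B(f,R)$ of that size, with $f\in\mathcal F$ and $R\in\mathcal R$. Hence
\[
\frac12\leq|\mathcal F|\,|\mathcal R|\,e^{-\lambda k/16}\leq\exp\left[\frac1{\tau^2}\left(\frac{\lambda^2}{256}+2-\frac{\lambda^2}{64}\right)\right],
\]
which is false for $\lambda\geq\lambda_0$. Thus $\beta>\beta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
\textit{Lower bound.} Let $A$ be a sufficiently large absolute constant, and suppose first that $n\tau\geq A$. Since $\tau\leq1$, also $n\geq A$.

If $\tau\geq n^{-1/4}$, use setting (I), with $m$ the largest power of two such that $4m^2\leq n$. Then $m^2\tau^2\geq\sqrt n/16$. If $\tau<n^{-1/4}$, use setting (II), with $m$ the largest power of two not exceeding $\min(2^{-14}n,\tau^{-2})$. Then
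\[
m\tau\geq\tfrac12\min(2^{-14}n\tau,\,1/\tau)\geq2^{-15}(n\tau)^{1/4}.
\]
In both cases, $\lambda\geq\frac14\log(n\tau)\geq\lambda_0$. Since $\log(2+n\varepsilon)\leq2\log(n\tau)$, Lemma \ref{lem:count} gives the required bound.

Suppose now that $n\tau<A$. If $n\geq A$, increase $\varepsilon$ until $\tau=A/n$. This does not increase $K(n,\varepsilon)$, and the previous case shows that $K(n,\varepsilon)$ is at least a constant times $n^2$. If $n<A$, then $K(n,\varepsilon)\geq1\geq n^2/A^2$.

\textit{Upper bound.} The bound $n^2$ follows from Theorem \ref{thm:exact}. For the other bound, approximate the variogram within $\varepsilon/2$ by that of a uniform choice from a list of $N$ sign vectors, with $N$ a large power of two.

For each pair of points, consider the sublist of the vectors whose signs differ at these points, and add the whole list to this family. There are at most $n^2$ sublists. Spencer's theorem, with sublists repeated if $N>n^2$, splits the list into two classes with an imbalance of $O(\sqrt{N\log(2+n^2/N)})$ on each sublist. Moving at most this many vectors makes the classes equal in size. Keeping one class then changes the variogram by $O(\sqrt{\log(2+n^2/N)/N})$.

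Repeat until $K$ vectors remain, $K$ being a power of two. The successive errors add up to $O(\sqrt{\log(2+n^2/K)/K})$. This is at most $\varepsilon/2$ once $K$ exceeds a large enough constant times $\varepsilon^{-2}\log(2+n\varepsilon)$, because then $\log(2+n^2/K)\leq2\log(2+n\varepsilon)$. Each remaining vector $s$ gives a component with $\rho=ss^\top$.
\end{proof}

\subsection{Infinite Sets}

\begin{proof}[Proof of Theorem \ref{thm:inf}]
\textit{Statement 1.} Let $S$ be a sign field associated with $g$. Its restriction to $\X_0$ is a random element of a standard Borel space, so it can be realized on $(0,1)$ with the Lebesgue measure. In $L^1(0,1)$ one then has $\|S(x)-S(y)\|_1=4g(x,y)$ for $x,y\in\X_0$. The mapping $g$ satisfies the triangle inequality and $\X_0$ is dense for it. By completeness, $x\mapsto S(x)$ extends to $\X$ with the same identity, and each limit has a version $S(x,\omega)$ with values in $\{-1,1\}$. The correlation functions $\rho_\omega(x,y)=S(x,\omega)S(y,\omega)$ give (\ref{mix}), with $F$ uniform on $(0,1)$.

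\textit{Statement 2.} Split $\X$ into blocks of sizes $n=2,3,\ldots$ On these blocks, put independent sign fields whose variograms need $K(n,\varepsilon_0)$ components to be approximated within $\varepsilon_0$. A purely atomic mixture is a uniform limit of finite mixtures. If one were at distance less than $\varepsilon_0$ from the resulting variogram, $K(n,\varepsilon_0)$ would be bounded in $n$. This contradicts Theorem \ref{thm:approx}.

\textit{Statement 3.} Let a mixture be within uniform distance $\varepsilon$ of the variogram of Example \ref{ex:unc}. Write $S$, $\Phi$ and $d$ for the quantities attached to the Gaussian field with correlation function $\rho_\omega$, the dependence on $\omega$ being understood.

For distinct $i,l\in I$, let $V$ be the probability that $S(o)S(i)S(l)S(il)=-1$. It is a continuous function of finitely many values of $\rho_\omega$, and $\int V\,{\rm d}F\leq28\varepsilon$ by Lemma \ref{lem:par}. Lemma \ref{lem:iso} gives
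\[
\min\{d(o,i),\,d(o,l),\,d(o,il)\}\leq30V,
\]
and $|\Phi(o,il)-\Phi(i,l)|\leq2V$. Therefore
\begin{equation}\label{mu}
\mu_{il}:=\min\{d(o,i),\,d(o,l),\,d(i,l)\}\leq32V,\qquad\int\mu_{il}\,{\rm d}F\leq896\varepsilon .
\end{equation}

For any three points $x,y,z$, we also have
\begin{equation}\label{tri}
1-\Phi(x,y)\leq|\Phi(z,x)-\Phi(z,y)|+2d(z,x).
\end{equation}
To see this, choose $\sigma=\pm1$ with $1-\sigma\Phi(z,x)=d(z,x)$. The triangle inequality in $L^1$, applied to $S(x)$, $\sigma S(z)$ and $S(y)$, gives $1-\Phi(x,y)\leq d(z,x)+1-\sigma\Phi(z,y)$, and (\ref{tri}) follows.

Let $\delta>0$. The space $L^1(F)$ is separable, so it is covered by countably many sets of diameter at most $\delta$. One of these contains the functions $\Phi(o,i)$ for all $i$ in an uncountable set $I_1\subset I$. Fix $l\in I_1$. For the same reason, there are distinct $i,j\in I_1\setminus\{l\}$ with $\int|\Phi(l,i)-\Phi(l,j)|\,{\rm d}F\leq\delta$. We claim that, for every $\omega$,
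\begin{align*}
1-\Phi(i,j)\leq4\mu_{il}&+|\Phi(o,i)-\Phi(o,j)|+|\Phi(l,i)-\Phi(l,j)|\\
&+|\Phi(o,l)-\Phi(o,i)|+|\Phi(o,l)-\Phi(o,j)| .
\end{align*}
If $\mu_{il}=d(o,i)$, apply (\ref{tri}) with $(x,y,z)=(i,j,o)$. If $\mu_{il}=d(i,l)$, apply it with $(i,j,l)$. If $\mu_{il}=d(o,l)$, use $1-\Phi(i,j)\leq[1-\Phi(l,i)]+[1-\Phi(l,j)]$ and apply (\ref{tri}) with $(l,i,o)$ and $(l,j,o)$. This proves the claim.

Since $\zeta_i$ and $\zeta_j$ are independent fair signs, $\int\Phi(i,j)\,{\rm d}F\leq4\varepsilon$. Integrating the claim and using (\ref{mu}) gives $1-4\varepsilon\leq3584\varepsilon+4\delta$. As $\delta$ is arbitrary, $\varepsilon\geq1/3588$.
\end{proof}

\end{document}
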